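# A short convergence proof for robust bilevel optimization with polyhedral uncertainty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kis, Kovács and Mészáros gave a scenario generation algorithm for robust bilevel problems in which the leader's decision, the follower's decision and the uncertain coefficients of the follower's bilinear objective all range over polytopes. The algorithm draws its scenarios from an uncertainty set enlarged by a parameter $\delta$. Their main theorem says that for each $\varepsilon>0$, a suitable $\delta>0$ makes the algorithm stop with an $\varepsilon$-optimal solution. We give a simpler proof of this theorem, for the same algorithm and with no further assumptions. Subtracting two inequalities of a single iteration shows that every new scenario keeps a fixed distance from all earlier ones, which gives termination. Accuracy follows from one nested family of compact sets. As a by-product, on a fixed instance the number of iterations is $O(\delta^{-d})$ as $\delta\to0$, where $d$ is the dimension of the uncertainty set.

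**KEYWORDS**

Bilevel programming; robust optimization; scenario generation; finite termination

## 1. Introduction

In a bilevel problem, a *leader* commits to a decision and a *follower* replies by solving its own optimization problem. A leader who knows the follower's objective only approximately may wish to optimize against the worst reply that can occur. This paper concerns the model of this situation studied by Kis, Kovács and Mészáros [1].

Let $X,U,Y\subset\mathbb R^n$ be non-empty polytopes. The leader selects $x\in X$. Then a *scenario* $u\in U$ is revealed, and the follower selects a *response* from

$$\Omega(x,u)=\operatorname{argmax}\{(u-x)^Ty \mid y\in Y\}. \tag{1}$$

The *Robust Bilevel Optimization Problem* (RBOP) asks for

$$z^\star=\sup_{x\in X}\varphi(x),\qquad \varphi(x)=\min\{f(x,y)\mid u\in U,\ y\in\Omega(x,u)\}. \tag{2}$$

In [1], the leader's profit is $f(x,y)=(c+x)^Ty$ for a constant vector $c$. We use only that $f$ is continuous and that it is linear in $y$. Hence a minimizing follower is also covered, by substituting $-y$ for $y$. The supremum in (2) is finite but need not be attained, which motivates the following notions from [1].

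**Definition 1.1.** A triple $(x,y,u)$ is *robust bilevel feasible* if $x\in X$, $u\in U$, $y\in\Omega(x,u)$ and $f(x,y)=\varphi(x)$.

**Definition 1.2.** For $\varepsilon>0$, such a triple is *$\varepsilon$-optimal* if $f(x,y)\ge z^\star-\varepsilon(|z^\star|+1)$.

**Main results.** We give a short proof of the main theorem of [1], numbered 4.5 there and 4.3 here: for every $\varepsilon>0$, their algorithm, run with a sufficiently small parameter $\delta>0$, returns an $\varepsilon$-optimal solution of RBOP after finitely many iterations. No result of [1] is assumed. Besides elementary facts on polytopes and compact sets, the proof needs one textbook lemma, which underlies the optimality test of the simplex method. Together with Hoffman's error bound, the argument also yields an iteration bound that does not depend on $X$ or $f$. The complexity results of [1] are not treated here.

**Organization of the paper.** Section 2 discusses earlier work and compares the two proofs. Section 3 collects the standard facts we need. Section 4 states the algorithm and contains the proof. Section 5 concludes.

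## 2. Literature review

### 2.1. Robust bilevel optimization

Bilevel optimization under uncertainty is surveyed in [2]. In the terminology used there, RBOP has a *wait-and-see* follower, who observes the scenario before responding. Uncertainty in the follower's objective is studied for the continuous knapsack problem in [3], and from the viewpoint of complexity in [4]. The algorithm analyzed below and its convergence theorem are due to [1].

More recently, Lefebvre and Thürauf [5] proposed column-and-constraint generation for robust bilevel problems with a wait-and-see follower. Their abstract, on which this description is based, reports finite convergence to arbitrary precision for polyhedral uncertainty sets. They consider the optimistic model, whereas in (2) the follower's ties are broken against the leader.

### 2.2. Convergence of scenario generation

Alternating between a problem with finitely many scenarios and a search for a worst case is a classical scheme, see Kelley [6] and Blankenship and Falk [7]. Its convergence is usually derived from compactness of the decision set or the scenario set. In particular, Mutapcic and Boyd [8] bound the number of iterations by showing that the computed decisions stay apart and then comparing volumes. Their argument relies on Lipschitz continuous constraints, and the profit in RBOP can jump when $x$ or $u$ changes.

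### 2.3. Positioning of the paper

The proof in [1] follows the *leader's decisions* across iterations. It extends a margin from the neighbors of a vertex of $Y$ to all vertices (Proposition 4.2 there), bounds this margin from below (Proposition 4.3), and converts it into a radius within which $x$ can move without changing the response (Proposition 4.4). It then considers a vertex that recurs infinitely often and distinguishes two cases, according to whether two of the associated decisions are close. For accuracy, it projects a polyhedron to $X$ for each vertex, partitions the vertices, and compares three optimization problems (Propositions 3.4, 3.5, 3.8, 3.9 and Corollary 3.10).

We compare *scenarios*, at one and the same decision $x$, which then cancels from the calculation. The extension of the margin, the stability radius, the recurring vertex and the case distinction all become unnecessary. Our accuracy argument uses no vertices, no projections and no auxiliary robust problem.

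Two ideas are retained from [1]. A scenario can be pushed in a direction that makes a given vertex the only response, and the algorithm stops once a stored scenario forces the current worst-case response. The packing principle is the classical one of Section 2.2. The accuracy argument is a form of the usual proof that optimal solution sets are upper semicontinuous, see Berge [9]. What we add is the separation of the scenarios in Proposition 4.1, and the resulting shorter route to the theorem.

## 3. Preliminaries

All norms are Euclidean. Write $U=\{u\mid a_i^Tu\le b_i,\ i=1,\dots,m\}$, where an equation counts as two inequalities. The following enlargement is the one used in [1].

**Definition 3.1.** For $\delta\ge0$, let
$$U_\delta=\{u\mid a_i^Tu\le b_i+\delta(|b_i|+1),\ i=1,\dots,m\}.$$

Each $U_\delta$ is closed and has the same recession cone as $U$, so it is compact. These sets shrink as $\delta$ decreases, and $\bigcap_{\delta>0}U_\delta=U_0=U$.

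Each $\Omega(x,u)$ is a non-empty face of $Y$. The set of triples $(x,u,y)$ with $y\in\Omega(x,u)$ is closed, since it is defined by $y\in Y$ and $(u-x)^T(y-p)\ge0$ for all $p\in Y$.

For a vertex $y$ of $Y$, let $N(y)$ be the set of vertices joined to $y$ by an edge. We use the textbook fact [10, Lemma 3.6] that
$$Y\subseteq y+\operatorname{cone}\{y'-y\mid y'\in N(y)\}. \tag{3}$$

**Observation 3.2.** *Let $y$ be a vertex of $Y$. If $\Omega(x,u)\neq\{y\}$, then $(u-x)^T(y-y')\le0$ for some $y'\in N(y)$.*

**Proof.** Take $p\in\Omega(x,u)$ with $p\ne y$. By (3), $y-p$ is a combination of the vectors $y-y'$, $y'\in N(y)$, with non-negative coefficients that are not all zero. Since $(u-x)^T(y-p)\le0$, the numbers $(u-x)^T(y-y')$ cannot all be positive. $\square$

## 4. Generic solution method

### 4.1. Definition of the algorithm

We restate the algorithm of [1, Section 4.1]. It has a parameter $\delta>0$, and at the start of iteration $k$ it has stored the scenarios $u^1,\dots,u^{k-1}$. On stopping, it returns the incumbent triple, whose profit is $f_{\rm best}$.

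1. Set $k:=1$, $f_{\rm best}:=-\infty$ and $f_{\rm bound}:=\infty$. Choose any $x^1\in X$ and go to Step 3.

2. Solve the problem over the stored scenarios,
$$\max\{z\mid x\in X,\ \ p^j\in\Omega(x,u^j)\text{ and }z\le f(x,p^j)\text{ for all }j<k\}, \tag{4}$$
in the variables $z,x,p^1,\dots,p^{k-1}$. Let $x^k$ be the decision found and $f_{\rm bound}$ the optimal value. Stop if $f_{\rm best}\ge f_{\rm bound}$.

3. Find $v^k\in U$ and a vertex $y^k\in\Omega(x^k,v^k)$ with $f(x^k,y^k)=\varphi(x^k)$. If this value exceeds $f_{\rm best}$, make $(x^k,y^k,v^k)$ the incumbent and update $f_{\rm best}$. Stop if $f_{\rm best}\ge f_{\rm bound}$.

4. Solve the linear program
$$\max\{\Delta\mid u\in U_\delta,\ \ (u-x^k)^T(y^k-y')\ge\Delta\text{ for all }y'\in N(y^k)\}, \tag{5}$$
and store the scenario $u^k$ found. In [1], it is called the *characteristic utility*.

5. Increase $k$ by one and go to Step 2.

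The optima in Steps 2 and 3 exist by compactness. As in [1], $y^k$ is taken to be a vertex. This is possible because the linear function $f(x^k,\cdot)$ attains its minimum over the face $\Omega(x^k,v^k)$ at a vertex. All other ties may be broken arbitrarily.

If $Y$ is a single point, then (5) has no neighbor constraints and any scenario of $U_\delta$ may be stored. The second iteration then maximizes $\varphi$ exactly and stops. We therefore assume from now on that $Y$ has more than one point. By (3), every vertex then has a neighbor, so (5) has an optimal solution.

### 4.2. Geometric illustration

In iteration $k$, consider the scenarios for which $y^k$ is the only response to $x^k$. They form an open cone with apex $x^k$. If a stored scenario lay in this cone, then (4) would already account for the worst case at $x^k$, and the algorithm would stop. Otherwise all stored scenarios lie outside the cone, while Step 4 places the new one well inside it. So the new scenario is far from all the old ones. The next subsection makes this precise.

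### 4.3. Key properties

The first proposition gives termination, and the second gives accuracy.

**Proposition 4.1.** *There is a constant $\gamma>0$, depending only on $Y$ and on the inequalities defining $U$, such that for every $\delta>0$ the stored scenarios satisfy $\|u^k-u^j\|\ge\gamma\delta$ whenever $j<k$.*

**Proof.** For each vertex $y$, fix a vector $h_y$ whose unique maximizer over $Y$ is $y$, scaled so that $a_i^Th_y\le1$ for all $i$. Let $\mu>0$ be the least of the finitely many numbers $h_y^T(y-y')$, where $y$ is a vertex and $y'\in N(y)$.

Suppose that iteration $k$ reaches Step 4, and write $x,y,v$ for $x^k,y^k,v^k$. By the scaling, $v+\delta h_y\in U_\delta$. Since $y\in\Omega(x,v)$, we have $(v-x)^T(y-y')\ge0$ for all $y'\in N(y)$. Thus $u=v+\delta h_y$, $\Delta=\mu\delta$ is feasible in (5), and the optimal scenario satisfies
$$(u^k-x)^T(y-y')\ge\mu\delta\qquad\text{for all }y'\in N(y). \tag{6}$$

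Now let $j<k$, and let $p^j\in\Omega(x,u^j)$ be the response found in Step 2 of iteration $k$. The algorithm did not stop in Step 3, so
$$f(x,p^j)\ge f_{\rm bound}>f_{\rm best}\ge f(x,y).$$
Hence $p^j\ne y$, and Observation 3.2 gives
$$(u^j-x)^T(y-y')\le0\qquad\text{for some }y'\in N(y). \tag{7}$$

Subtracting (7) from (6) for this $y'$ eliminates $x$:
$$\mu\delta\le(u^k-u^j)^T(y-y')\le\|u^k-u^j\|\operatorname{diam}Y.$$
So $\gamma=\mu/\operatorname{diam}Y$ has the required property. $\square$

**Proposition 4.2.** *For every $t<z^\star$ there is $\delta_0>0$ such that $f_{\rm bound}>t$ throughout every run with $0<\delta\le\delta_0$.*

**Proof.** Choose $\bar x\in X$ with $\varphi(\bar x)>t$, and put
$$K_\delta=\{(u,y)\mid u\in U_\delta,\ y\in\Omega(\bar x,u),\ f(\bar x,y)\le t\}.$$
The sets $K_\delta$, $\delta>0$, are compact and nested. Their intersection is $K_0$, which is empty because $\varphi(\bar x)>t$. Hence $K_{\delta_0}=\emptyset$ for some $\delta_0>0$.

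If $\delta\le\delta_0$, then every stored scenario $u^j$ lies in $U_{\delta_0}$, so every $p^j\in\Omega(\bar x,u^j)$ has $f(\bar x,p^j)>t$. Therefore $\bar x$ extends to a feasible solution of (4) with value $\min_{j<k}f(\bar x,p^j)>t$. Before (4) is first solved, $f_{\rm bound}=\infty$. $\square$

**Theorem 4.3** (Kis, Kovács and Mészáros [1, Theorem 4.5])**.** *Consider any instance of RBOP as defined in Section 1. For every $\delta>0$, the algorithm stops after finitely many iterations and returns a robust bilevel feasible triple. For every $\varepsilon>0$, there is $\delta_0>0$ such that this triple is $\varepsilon$-optimal whenever $0<\delta\le\delta_0$.*

**Proof.** Every iteration that does not stop stores a scenario in the bounded set $U_\delta$. By Proposition 4.1, these scenarios are pairwise at least $\gamma\delta$ apart, so there are only finitely many of them. The returned triple comes from Step 3, so it is robust bilevel feasible.

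Given $\varepsilon>0$, take $\delta_0$ from Proposition 4.2 with $t=z^\star-\varepsilon(|z^\star|+1)$. For $\delta\le\delta_0$, the stopping rule gives $f_{\rm best}\ge f_{\rm bound}>t$. $\square$

### 4.4. Bounding the number of iterations

The proof of the theorem is complete. We add a quantitative consequence of Proposition 4.1, which uses two more standard facts.

- By comparing volumes, a ball of radius $\rho$ in $\mathbb R^q$ contains at most $(1+2\rho/s)^q$ points with pairwise distances at least $s$.
- By Hoffman's bound [11], there is a constant $\kappa$, depending only on the inequalities defining $U$, such that $\operatorname{dist}(u,U)\le\kappa\max_i\max\{0,\,a_i^Tu-b_i\}$ for all $u\in\mathbb R^n$.

**Corollary 4.4.** *Let $d=\dim U$ and $R=\operatorname{diam}U$. There is a constant $M$, depending only on $Y$ and on the inequalities defining $U$, such that for every $\delta>0$ the algorithm performs at most $1+M(1+2R/\delta)^d$ iterations.*

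**Proof.** Let $S$ be a maximal subset of $U$ with pairwise distances at least $\delta$. The volume bound in the affine hull of $U$ gives $|S|\le(1+2R/\delta)^d$. By maximality, every point of $U$ is within $\delta$ of $S$. By Hoffman's bound, every point of $U_\delta$ is within $C\delta$ of $U$, where $C=\kappa(1+\max_i|b_i|)$.

Hence the balls of radius $(C+1)\delta$ centered at the points of $S$ cover $U_\delta$. By Proposition 4.1, each of them contains at most $M=(1+2(C+1)/\gamma)^n$ stored scenarios. Every iteration except the last stores one scenario. $\square$

In particular, if $U$ is a single point, so that RBOP is a pessimistic bilevel problem without data uncertainty, the number of iterations is bounded independently of $\delta$.

## 5. Conclusions

The convergence theorem of [1] follows from two short arguments. The generated scenarios stay apart because the leader's decision cancels between (6) and (7). The enlargement of $U$ costs little because nested compact sets with empty intersection are eventually empty.

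As in [1], the threshold $\delta_0$ depends on the instance, and the proof establishes its existence without computing it. The constant $M$ in Corollary 4.4 can be exponential in $n$, and we do not claim that the exponent $d$ is best possible. Determining the true worst-case number of iterations is a natural next question.
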